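\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\slo}[1]{\lvert\mathrm{D}^-#1\rvert}
\newcommand{\fs}{f^{\sharp}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Optimal slope conditions for global convergence]{Optimal slope conditions for global convergence\\ in metric spaces, by comparison with\\ a one-dimensional model}
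\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which lower bounds on the slope of a non-negative lower semicontinuous functional, imposed on balls around a starting point in a complete metric space, force gradient flows and proximal point sequences to converge to a zero. To the functional and the starting point we attach a function on the half-line. We prove that this function is the worst case for both dynamics, at all times and for all step-sizes. Convergence follows as soon as it has a zero, and no weaker requirement of this kind suffices. The resulting criterion is strictly weaker than the local Kurdyka--{\L}ojasiewicz condition of Dello Schiavo, Maas and Pedrotti; in particular, it allows saddle points closer to the starting point than any minimiser. Under their condition, we obtain the exact worst-case rate of the proximal point method for every parameter function.
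\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A zero of a smooth function $f\colon\R^n\to[0,\infty)$ is commonly sought by following the \emph{gradient flow}
\begin{equation}\label{eq:gf}
\dot y_t=-\nabla f(y_t),\qquad y_0=x_0,
\end{equation}
or a \emph{proximal point sequence} with step-sizes $\tau_k>0$,
\begin{equation}\label{eq:prox}
y_{k+1}\in\argmin_{y}\Big\{f(y)+\frac{1}{2\tau_k}\sfd(y_k,y)^2\Big\},\qquad y_0=x_0 .
\end{equation}
One would like to tell from the behaviour of $f$ around $x_0$ whether the search succeeds, how far it travels, and how long it takes. These questions make sense in any metric space, once $|\nabla f|$ is replaced by the slope $\slo f$ and solutions of \eqref{eq:gf} by curves of maximal slope (see \S\ref{sec:cms}). Throughout, $(X,\sfd)$ is a complete metric space, $f\colon X\to[0,\infty]$ is lower semicontinuous, and
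\[
a\coloneqq f(x_0)\in(0,\infty).
\]
We write $B_r(x_0)$ for the open ball.

\subsection*{A K{\L} condition on a ball}
Oymak and Soltanolkotabi \cite{OS} and Chatterjee \cite{Cha} showed that the Polyak--{\L}ojasiewicz inequality is needed only on a ball around $x_0$, if the radius is large enough in terms of $a$. Dello Schiavo, Maas and Pedrotti \cite{DMP} extended this to metric spaces and to Kurdyka--{\L}ojasiewicz (K{\L}) inequalities, building on \cite{BDLM,HM}. Call $\theta\in C([0,\infty))\cap C^1((0,\infty))$ a \emph{parameter function} if $\theta(0)=0$ and $\theta'>0$. The condition of \cite{DMP} is that, for some such $\theta$ and some $r>0$,
\begin{equation}\label{eq:A}\tag{$A$}
\theta(a)\le r\qquad\text{and}\qquad \theta'(f)\,\slo f\ge 1\quad\text{on } B_r(x_0)\cap\{0<f\le a\}.
\end{equation}
Their main result \cite[Thm.~1.4]{DMP} says that curves of maximal slope from $x_0$ then stay in $\overline{B_r(x_0)}$, converge to a zero of $f$ if they are defined for all times, and satisfy
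\begin{equation}\label{eq:DMP}
\sfd(y_s,y_t)\le\theta(f(y_s))-\theta(f(y_t)),\qquad t\le\int_{f(y_t)}^a\theta'(u)^2\dd u
\end{equation}
for $s\le t$, until a zero is reached. They also prove convergence of \eqref{eq:prox} when $\theta(a)<r$, with rates when $\theta$ is a power \cite[Thm.~1.6, Cor.~6.7]{DMP}.

\subsection*{Bounds that depend on the distance}
Condition \eqref{eq:A} treats all points of the ball alike, although a trajectory has to spend energy in order to move away from $x_0$. As noted in \cite[Rmk.~4.6]{DMP}, the inequality is only used at points that the flow visits, but these are rarely known in advance. One remedy is to let the bound deteriorate with the distance. Scaman, Malherbe and Dos Santos \cite{SMD} use bounds of product form to study stochastic gradient descent in $\R^n$, and a related change of metric appears in the theory of error bounds \cite{CM}. Separation of variables leads to the criterion
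\begin{equation}\label{eq:P}\tag{$P$}
\theta(a)\le\int_0^r\psi(\rho)\dd\rho\qquad\text{and}\qquad \theta'(f)\,\slo f\ge\psi\big(\sfd(\cdot,x_0)\big)\quad\text{on }\{0<f\le a\},
\end{equation}
where $r<\infty$ and $\psi\ge0$ is non-increasing and right-continuous. Condition \eqref{eq:A} is the case $\psi=\mathbf 1_{[0,r)}$. Both criteria fail as soon as $\{0<f\le a\}$ contains a critical point closer to $x_0$ than the zeros of $f$.

\subsection{Main results}
We consider all lower bounds on the slope in terms of the radius and the value of $f$, and we identify those that imply convergence.

\begin{definition}[Slope bounds]\label{def:bound}
A \emph{slope bound} is a lower semicontinuous function $\Phi\colon[0,\infty)\times(0,a]\to[0,\infty]$ that is non-increasing in its first variable. A triple $(X,f,x_0)$ as above, with $f(x_0)=a$, \emph{obeys} $\Phi$ if
\begin{equation}\label{eq:obey}
\slo f(x)\ge\Phi\big(\sfd(x,x_0),f(x)\big)\qquad\text{whenever } 0<f(x)\le a .
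\end{equation}
\end{definition}

Monotonicity means that $\Phi(\rho,\cdot)$ bounds the slope on the whole ball of radius $\rho$. Every triple obeys a largest slope bound, namely
\[
\sigma(\rho,u)\coloneqq\lim_{\eps\downarrow0}\,\inf\big\{\slo f(x):\ \sfd(x,x_0)<\rho+\eps,\ |f(x)-u|<\eps,\ f(x)\le a\big\},
\]
where $\inf\varnothing=\infty$.

\begin{definition}[The model and Condition $(B)$]\label{def:model}
A \emph{subsolution} is a non-increasing, right-continuous function $g\colon[0,\infty)\to[0,a]$ such that
\[
g'(\rho)\le-\sigma(\rho,g(\rho))\qquad\text{for a.e.\ $\rho$ with } g(\rho)>0 .
\]
The \emph{model} $\fs$ is the pointwise supremum of all subsolutions. We set
\[
b\coloneqq\inf\fs,\qquad R(u)\coloneqq\inf\{\rho\ge0:\fs(\rho)\le u\}\quad(b\le u\le a),\qquad r_*\coloneqq R(b)\in[0,\infty].
\]
We say that \emph{Condition $(B)$} holds if $\fs$ has a zero, that is, if $b=0$ and $r_*<\infty$.
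\end{definition}

We shall see that
\[
\cT(\rho)\coloneqq\int_0^\rho\frac{\mathrm d\xi}{\sigma(\xi,\fs(\xi))}
\]
is finite and strictly increasing on $[0,r_*)$. The \emph{model flow} is given by $z_t\coloneqq\cT^{-1}(t)$ for $t<\cT(r_*)$, and by $z_t\coloneqq r_*$ for all other $t\geq 0$. The first two assertions of the following theorem require no assumption on the slope.

\begin{theorem}[Convergence of gradient flows]\label{thm:flow}
Let $(y_t)_{t\in[0,T)}$, with $T\in(0,\infty]$, be a curve of maximal slope for $f$ starting at $x_0$.
\begin{enumerate}[$(i)$]
\item \emph{(comparison)} We have $f(y_t)\le\fs(z_t)$ for all $t<T$. Moreover, $\fs(z_t)\to b$ as $t\to\infty$.
\item \emph{(confinement)} If $s\le t<T$ and $f(y_t)>b$, then
\begin{equation}\label{eq:length}
\int_s^t|\dot y_{t'}|\dd t'\le R(f(y_t))-R(f(y_s)).
\end{equation}
\end{enumerate}
If Condition $(B)$ holds, then in addition:
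\begin{enumerate}[$(i)$,start=3]
\item \emph{(convergence)} The limit $y_T\coloneqq\lim_{t\to T}y_t$ exists, and \eqref{eq:length} holds for all $0\le s\le t\le T$. For $t\le T$ we have $y_t\in\overline{B_{r_*}(x_0)}$, and $y_t\in B_{r_*}(x_0)$ if $f(y_t)>0$. If $T=\infty$, then $f(y_\infty)=0$.
\item \emph{(convergence rate)} We have $\sfd(y_t,y_T)\le r_*-z_t$ for all $t<T$.
\end{enumerate}
\end{theorem}

Each of \eqref{eq:A} and \eqref{eq:P} implies $(B)$, and Theorem~\ref{thm:flow} contains \cite[Thms.~1.4 and 5.3]{DMP}; see Remark~\ref{rmk:A}. The gain is already visible for $f(v,w)=(1-\langle v,w\rangle)^2$. For this function, $(B)$ holds \emph{exactly} at those starting points from which the flow converges to a zero, whereas \eqref{eq:A} and \eqref{eq:P} fail on a non-empty open set of such points (Example~\ref{ex:saddle}).

\subsubsection*{Discrete schemes}
The same model governs the proximal point method, with no loss in the step-size. Given $\tau_k>0$, let $\zeta_0\coloneqq0$ and
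\begin{equation}\label{eq:zeta}
\zeta_{k+1}\coloneqq\text{the smallest minimiser of}\quad [0,\infty)\ni\rho\mapsto\fs(\rho)+\frac{(\rho-\zeta_k)^2}{2\tau_k}.
\end{equation}

\begin{theorem}[Convergence of proximal point sequences]\label{thm:prox}
Let $(y_k)$ be a finite or infinite sequence satisfying \eqref{eq:prox}, with arbitrary step-sizes.
\begin{enumerate}[$(i)$]
\item \emph{(comparison)} We have $f(y_k)\le\fs(\zeta_k)$ for all $k$. If $\sum_k\tau_k=\infty$, then $\fs(\zeta_k)\to b$.
\item \emph{(confinement)} If $f(y_{k+1})>b$, or if $(B)$ holds, then
\[
\sfd(y_k,y_{k+1})\le R(f(y_{k+1}))-R(f(y_k)).
\]
\item \emph{(convergence)} If $(B)$ holds, then $\sum_{j\ge k}\sfd(y_j,y_{j+1})\le r_*-\zeta_k$ for all $k$. In particular, an infinite sequence has a limit $y_\infty$. If $\sum_k\tau_k=\infty$, this limit is a zero of $f$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:A}, the argument removes the strict inequality $\theta(a)<r$ from \cite[Thm.~1.6]{DMP}. It also gives the exact rate for every parameter function, concave or not.

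\begin{corollary}[Exact discrete rates]\label{cor:rates}
Assume \eqref{eq:A}, and let $(y_k)_{k\ge0}$ satisfy \eqref{eq:prox} with $\sum_k\tau_k=\infty$. Let $u_0\coloneqq a$, and let $u_{k+1}$ be the largest minimiser of $u+\frac1{2\tau_k}(\theta(u_k)-\theta(u))^2$ over $u\in[0,u_k]$. Then $y_k$ converges to a zero $y_\infty$ of $f$, and
\[
f(y_k)\le u_k,\qquad\sfd(y_k,y_\infty)\le\theta(u_k).
\]
There is a function on $[0,\infty)$ satisfying \eqref{eq:A} for which both bounds are attained for all $k$. If $\theta(u)=\frac c\gamma u^\gamma$ with $0<\gamma<1$, the recursion reads
\begin{equation}\label{eq:power}
u_{k+1}^\gamma+\frac{\gamma\tau_k}{c^2}\,u_{k+1}^{1-\gamma}=u_k^\gamma .
\end{equation}
\end{corollary}

Consider a constant step-size $\tau$. For $\gamma>\frac12$, \eqref{eq:power} gives superlinear convergence of order $\frac{\gamma}{1-\gamma}$, while \cite[Cor.~6.7]{DMP} gives the smaller order $\frac1{2-2\gamma}$. For $\gamma=\frac12$ it gives $u_k=(1+\frac{\tau}{2c^2})^{-2k}a$ in place of $(1+\frac\tau{c^2})^{-k}a$.

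These two rates were known in linear spaces under stronger hypotheses. The superlinear order goes back, for monotone operators, to Luque \cite{Luq}. For the linear rate under a global Polyak--{\L}ojasiewicz inequality, see \cite{CCSW} and the recent work \cite{CK}. The idea of majorising a descent method by a one-dimensional proximal sequence is due to Bolte, Nguyen, Peypouquet and Suter \cite{BNPS}, who treat convex functions on Hilbert spaces, with concave $\theta$ and an auxiliary step-size. Further metric complexity bounds can be found in \cite{LT}.

\subsubsection*{Optimality}
Our last main result shows that neither Condition $(B)$ nor the rates can be improved on the basis of slope bounds.

\begin{theorem}[Optimality]\label{thm:opt}
The triple $([0,\infty),\fs,0)$ obeys every slope bound obeyed by $(X,f,x_0)$. For this triple, $(z_t)$ is a curve of maximal slope and $(\zeta_k)$ is a proximal point sequence. Furthermore, for any slope bound $\Phi$ the following are equivalent:
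\begin{enumerate}[$(a)$]
\item every triple obeying $\Phi$ satisfies $(B)$;
\item for every triple obeying $\Phi$, all curves of maximal slope on $[0,\infty)$ starting at $x_0$ converge to a zero of $f$;
\item for every triple obeying $\Phi$, all infinite sequences \eqref{eq:prox} with $\sum_k\tau_k=\infty$ converge to a zero of $f$.
\end{enumerate}
If $\Phi$ is finite and continuous, they are also equivalent to:
\begin{enumerate}[$(a)$,start=4]
\item the problem $g'(\rho)=-\Phi(\rho,g(\rho))$, $g(0)=a$, has no solution $g\colon[0,\infty)\to(0,a]$.
\end{enumerate}
\end{theorem}

This is a statement about criteria: an individual trajectory may converge although $(B)$ fails. For gradient flows we also classify the continuous bounds \eqref{eq:obey} that are not monotone in the distance (Proposition~\ref{prop:nonmon}).

\subsection*{Plan of the work}
We fix the notion of gradient flow in \S\ref{sec:cms} and analyse the model in \S\ref{sec:model}. Theorem~\ref{thm:flow} is proved in \S\ref{sec:flow}. In \S\ref{sec:comments} we compare $(B)$ with earlier conditions and prove Theorem~\ref{thm:opt}. The discrete scheme and its limits for vanishing step-size are the subject of \S\ref{sec:prox}. The appendix contains two lemmas on monotone functions.

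\section{Curves of maximal slope}\label{sec:cms}

The \emph{slope} of $f$ at a point $x$ with $f(x)<\infty$ is
\[
\slo f(x)\coloneqq\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\sfd(x,y)},
\]
with value $0$ at isolated points. A locally absolutely continuous curve has a \emph{metric speed} $|\dot y_t|\coloneqq\lim_{s\to t}\sfd(y_s,y_t)/|s-t|$ for a.e.\ $t$, and the integral of the speed is the length of the curve \cite[\S1.1]{AGS}.

\begin{definition}\label{def:cms}
A locally absolutely continuous curve $(y_t)_{t\in[0,T)}$ with $y_0=x_0$ is a \emph{curve of maximal slope starting at $x_0$} if its energy $e(t)\coloneqq f(y_t)$ is non-increasing and
\begin{equation}\label{eq:edi}
-e'(t)\ge\tfrac12|\dot y_t|^2+\tfrac12\slo f(y_t)^2\qquad\text{for a.e. } t .
\end{equation}
\end{definition}

In the spirit of \cite{AGS}, and unlike \cite{DMP}, we do not require $e$ to be absolutely continuous. The definition thus covers the curves of \cite[Def.~2.2]{DMP}, and also the concatenations in \cite[Thm.~5.3]{DMP}, whose energy may jump.

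\begin{lemma}\label{lem:ede}
Along a curve of maximal slope, $e$ is right-continuous and $-e'(t)=|\dot y_t|^2=\slo f(y_t)^2$ for a.e.\ $t$. The curve is constant once it has reached a zero of $f$.
\end{lemma}

\begin{proof}
The energy is non-increasing and lower semicontinuous, hence right-continuous. For the identity we argue as in \cite[Lem.~2.4]{DMP}. For a.e.\ $t$ the slope at $y_t$ is finite by \eqref{eq:edi}, and its definition gives $-e'(t)\le\slo f(y_t)|\dot y_t|$. Together with \eqref{eq:edi}, this forces the three quantities to agree. After a zero is reached we have $e'=0$, so the speed vanishes.
\end{proof}

We shall use Ekeland's principle \cite{Eke} in the following form. If $Y$ is a complete metric space, $G\colon Y\to[0,\infty)$ is lower semicontinuous, $x\in Y$ and $\kappa>0$, then some $\bar x\in Y$ satisfies
\begin{equation}\label{eq:ekeland}
G(\bar x)+\kappa\,\sfd(\bar x,x)\le G(x)\qquad\text{and}\qquad G(\bar x)\le G(x')+\kappa\,\sfd(\bar x,x')\quad\text{for all }x'\in Y .
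\end{equation}

\section{The one-dimensional model}\label{sec:model}

The function $\sigma$ may be discontinuous, zero or infinite, so the usual theory of differential equations does not describe $\fs$. In the manner of Perron's method, we approach its inverse from above by supersolutions.

\begin{definition}[Barriers]
Let $u\in(0,a]$. A \emph{barrier} on $[u,a]$ is a continuous, strictly decreasing function $\lambda\colon[u,a]\to(0,\infty)$, made of finitely many affine pieces, whose left derivative satisfies
\begin{equation}\label{eq:barrier}
|\lambda'_-(v)|\,\sigma(\lambda(v),v)\ge1\qquad\text{for all } v\in(u,a].
\end{equation}
Any positive number counts as a barrier on $[a,a]$.
\end{definition}

In this section we define $R$, $b$ and $r_*$ anew by
\[
R(u)\coloneqq\inf\{\lambda(u):\lambda\text{ is a barrier on }[u,a]\},\qquad b\coloneqq\inf\{u:R(u)<\infty\},\qquad r_*\coloneqq\sup_{(b,a]}R,
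\]
with $r_*\coloneqq0$ if $b=a$. Proposition~\ref{prop:model} will show that they agree with Definition~\ref{def:model}.

Clearly $R(a)=0$. Restrictions of barriers are barriers, so $R$ is non-increasing. If $\lambda$ is a barrier, then so is $\lambda-\frac12\lambda(a)$. Hence $R<\lambda$ on the domain of $\lambda$. We set
\[
h(u)\coloneqq1/\sigma(R(u),u),\qquad u\in(b,a].
\]

\begin{lemma}[Properties of $R$]\label{lem:R}\leavevmode
\begin{enumerate}[$(i)$]
\item For $u\in(b,a]$, the function $h$ is bounded on $[u,a]$, and $R(u)=\int_u^ah(v)\dd v$.
\item If $u\in(b,a]$ and $0<s<\sigma(R(u),u)$, then $R$ is $\frac1s$-Lipschitz near $u$.
\item If $b>0$ and $r_*<\infty$, then $\sigma(r_*,b)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\sigma(\rho,u)>s>0$. By lower semicontinuity there is $\eps\in(0,u)$ such that $\sigma(\rho+\eps,\cdot)\ge s$ on $I\coloneqq(u-\eps,u+\eps)\cap(0,a]$. For $w<v$ in $I$ we then have
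\begin{equation}\label{eq:extend}
R(v)+\frac{v-w}s<\rho+\eps\quad\Longrightarrow\quad R(w)\le R(v)+\frac{v-w}s .
\end{equation}
Indeed, an almost optimal barrier on $[v,a]$ remains a barrier when it is prolonged to $[w,a]$ with derivative $-\frac1s$.

$(ii)$: Take $\rho=R(u)$ and $0<\delta<\min\{\eps,s\eps/3\}$. Let $w<v\le a$ be within $\delta$ of $u$. Then $R(v)\le R(u)+\delta/s$, by monotonicity if $v\ge u$ and by \eqref{eq:extend} if $v<u$. Hence \eqref{eq:extend} applies to the pair $w<v$.

$(i)$: If $\lambda$ is a barrier on $[u',a]$, then $h\le|\lambda'_-|$ on $(u',a]$, because $R<\lambda$. Taking $u'\in(b,u)$ shows that the Borel function $h$ is bounded on $[u,a]$. Taking $u'=u$ and integrating shows that $\int_u^ah\le R(u)$. Since $h$ is finite, $(ii)$ implies that $R$ is locally Lipschitz on $(b,a]$ with $-R'\le h$ a.e. This gives the reverse inequality.

$(iii)$: Otherwise, use \eqref{eq:extend} with $(\rho,u)=(r_*,b)$, with $w$ slightly below $b$, and with $v$ slightly above $b$ (or $v=a$ if $b=a$). We obtain $R(w)<\infty$, which contradicts the definition of $b$.
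\end{proof}

From now on we discard the values of $R$ on $(0,b]$ and put $R(b)\coloneqq r_*$. Thus $R\colon[b,a]\to[0,\infty]$ is continuous.

\begin{lemma}[Scalar comparison]\label{lem:scalar}
Let $\ell\colon[0,T)\to[0,\infty)$ be locally absolutely continuous and non-decreasing, with $\ell(0)=0$. Let $e\colon[0,T)\to[0,a]$ be non-increasing. Suppose that, a.e.\ on $\{e>0\}$, we have $\sigma(\ell,e)<\infty$ and $\sigma(\ell,e)\,\ell'\le-e'$. Then, for $s\le t$ with $e(t)>b$,
\[
\ell(t)\le R(e(t))\qquad\text{and}\qquad\ell(t)-\ell(s)\le R(e(t))-R(e(s)).
\]
\end{lemma}

\begin{proof}
Let $b<u<e(t)$ and let $\lambda$ be a barrier on $[u,a]$. Let $t_1\in[0,t]$ be maximal with the property that $\ell\le\lambda(e)$ on $[0,t_1)$. By \eqref{eq:barrier} and the monotonicity of $\sigma$, we have $\ell'\le|\lambda'_-(e)|\,|e'|$ a.e.\ on that interval. Lemma~\ref{lem:cov} gives
\[
\ell(t_1)\le\lambda(e(t_1))-\lambda(a)<\lambda(e(t_1)).
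\]
Since $\ell$ is continuous and $\lambda(e)$ is non-decreasing on $[0,t]$, maximality forces $t_1=t$. Thus $\ell(t)\le\lambda(u)$. Taking the infimum over $\lambda$ and letting $u\uparrow e(t)$ proves the first inequality. As it holds at all earlier times too, we have $\ell'\le h(e)|e'|$ a.e.\ on $[0,t]$. The second inequality now follows from Lemmas~\ref{lem:cov} and \ref{lem:R}.
\end{proof}

Both dynamics will be confined to the set
\[
K\coloneqq\big\{x\in X:\ b<f(x)\le a,\ \ \sfd(x,x_0)\le R(f(x))\big\}
\]
for as long as their energy exceeds $b$. The next lemma adapts Ioffe's error bound \cite{Iof} to $K$. Ekeland's principle may produce points slightly outside $K$, and the gap between $R$ and a barrier absorbs this error.

\begin{lemma}[Error bound]\label{lem:eb}
If $x\in K$ and $b<u<f(x)$, then
\[
0<\sfd(x,\{f\le u\})\le R(u)-R(f(x)).
\]
\end{lemma}

\begin{proof}
The distance is positive because $\{f\le u\}$ is closed. Put $v\coloneqq f(x)$ and let $\lambda$ be a barrier on $[u,a]$. Choose $\kappa\in(0,1)$ so close to $1$ that $(\frac1\kappa-1)\lambda(u)\le\lambda(v)-R(v)$. The function
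\[
G\coloneqq\lambda(u)-\lambda(\max\{f,u\})
\]
is non-negative and lower semicontinuous on the complete space $Y\coloneqq\{f\le v\}$. Let $\bar x$ be as in \eqref{eq:ekeland}, and put $w\coloneqq f(\bar x)$.

Suppose that $w>u$. The first inequality in \eqref{eq:ekeland} gives
\[
\sfd(\bar x,x_0)\le R(v)+\frac{\lambda(w)-\lambda(v)}\kappa\le\lambda(w).
\]
Hence $|\lambda'_-(w)|\,\slo f(\bar x)\ge1$ by \eqref{eq:barrier}. Now let $x'$ be close to $\bar x$ with $f(x')<w$. By lower semicontinuity $f(x')$ is close to $w$, so that $G(\bar x)-G(x')=|\lambda'_-(w)|\,(w-f(x'))$. The second inequality in \eqref{eq:ekeland} therefore gives $|\lambda'_-(w)|\,\slo f(\bar x)\le\kappa$, a contradiction.

Thus $w\le u$, and $\kappa\,\sfd(x,\{f\le u\})\le G(x)\le\lambda(u)-R(v)$. We let $\kappa\uparrow1$ and then take the infimum over $\lambda$.
\end{proof}

\begin{proposition}[Description of the model]\label{prop:model}
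For all $\rho\ge0$,
\begin{equation}\label{eq:inverse}
\fs(\rho)=\min\{u\in[b,a]:R(u)\le\rho\}.
\end{equation}
The function $\fs$ is a lower semicontinuous subsolution with $\fs(0)=a$, and
\begin{equation}\label{eq:dini}
\liminf_{\rho'\downarrow\rho}\frac{\fs(\rho)-\fs(\rho')}{\rho'-\rho}\ge\sigma(\rho,\fs(\rho))\qquad\text{for every $\rho$ with }\fs(\rho)>0 .
\end{equation}
Moreover, $R(\fs(\rho))=\rho$ for $\rho<r_*$, and $\fs(R(f(x)))=f(x)$ for $x\in K$.
\end{proposition}

\begin{proof}
Let $g(\rho)$ denote the right-hand side of \eqref{eq:inverse}. For $u\in[b,a]$ we have $g(\rho)\le u$ if and only if $R(u)\le\rho$. Hence $g$ is non-increasing and lower semicontinuous, and so right-continuous.

If $\rho<r_*$, then $g(\rho)>b$ and $R(g(\rho))=\rho$, by continuity of $R$. In this case \eqref{eq:dini} for $g$ follows from right-continuity and Lemma~\ref{lem:R}$(ii)$. If $\rho\ge r_*$, then $g(\rho)=b$, and \eqref{eq:dini} for $g$ follows from Lemma~\ref{lem:R}$(iii)$. In particular, $g$ is a subsolution.

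Suppose that some subsolution $\tilde g$ has $\tilde g(\rho)>g(\rho)$. Then $\tilde g(\rho')>g(\rho)\ge b$ for some $\rho'>\rho$. Lemma~\ref{lem:scalar}, with $\ell(t)=t$ and $e=\tilde g$, gives
\[
\rho'\le R(\tilde g(\rho'))\le R(g(\rho))\le\rho,
\]
which is absurd. Hence $g=\fs$.

For $x\in K$, Lemma~\ref{lem:eb} shows that $R>R(f(x))$ on $[b,f(x))$, so $\fs(R(f(x)))=f(x)$. If $b<a$, the choice $x=x_0$ gives $\fs(0)=a$. If $b=a$, this equality is clear.
\end{proof}

\begin{lemma}[The model flow]\label{lem:z}
The function $\cT$ is finite and strictly increasing on $[0,r_*)$, and
\begin{equation}\label{eq:time}
\cT(R(u))=\int_u^ah(v)^2\dd v,\qquad u\in(b,a].
\end{equation}
The curve $(z_t)_{t\ge0}$ is a curve of maximal slope for $\fs$. As $t\to\infty$ we have $z_t\to r_*$ and $\fs(z_t)\to b$.
\end{lemma}

\begin{proof}
If $b=a$, then $\fs$ and $z$ are constant, so assume that $b<a$. On $[0,r_*)$ the integrand of $\cT$ equals $h(\fs)$, which is locally bounded. Thus $\cT$ is locally Lipschitz there.

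Let $E$ be the set of $v\in(b,a)$ at which $R'(v)=-h(v)\ne0$. For $v\in E$, the only preimage of $R(v)$ under $R$ is $v$. Hence $\fs(R(v))=v$, and $\fs$ has derivative $-1/h(v)$ at $R(v)$. Outside $E$ we have $R'=-h=0$ a.e. The substitution $\xi=R(v)$ therefore gives \eqref{eq:time}. It also follows that the locally Lipschitz function $R$ maps the complement of $E$ to a null set, so that
\[
\slo\fs(\xi)=-(\fs)'(\xi)=1/\cT'(\xi)\in(0,\infty)\qquad\text{for a.e. }\xi\in(0,r_*).
\]
Since $\cT'>0$ a.e., $\cT$ is strictly increasing and its inverse is locally absolutely continuous. Since $\cT$ maps null sets to null sets, for a.e.\ $t<\cT(r_*)$ we obtain $\dot z_t=\slo\fs(z_t)$ and $-\frac{\mathrm d}{\mathrm dt}\fs(z_t)=\dot z_t^2$.

By \eqref{eq:time} and the Cauchy--Schwarz inequality, $r_*^2\le a\,\cT(r_*)$. So if $\cT(r_*)$ is finite, then $r_*$ is finite too, and from time $\cT(r_*)$ onwards the curve rests at a minimiser of $\fs$. Thus \eqref{eq:edi} holds a.e.\ on $[0,\infty)$. Finally, for $u\in(b,a]$ and $t\ge\int_u^ah^2$ we have $z_t\ge R(u)$, that is, $\fs(z_t)\le u$. This gives both limits.
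\end{proof}

\section{Convergence of gradient flows}\label{sec:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $e(t)\coloneqq f(y_t)$ and $\ell(t)\coloneqq\int_0^t|\dot y_s|\dd s$. As $\sfd(y_t,x_0)\le\ell(t)$, we have $\slo f(y_t)\ge\sigma(\ell(t),e(t))$ whenever $e(t)>0$. By Lemma~\ref{lem:ede},
\begin{equation}\label{eq:two}
\sigma(\ell,e)\,\ell'\le-e'\qquad\text{and}\qquad\sigma(\ell,e)^2\le-e'\qquad\text{a.e.\ on }\{e>0\}.
\end{equation}

$(ii)$: This follows from \eqref{eq:two} and Lemma~\ref{lem:scalar}. In particular, $y_t\in K$ when $e(t)>b$.

$(i)$: The limit was computed in Lemma~\ref{lem:z}. The inequality is trivial if $e(t)\le b$, so let $e(t)>b$. On $[0,t]$ we have $\ell\le R(e)$, and thus $1\le h(e)^2|e'|$ a.e.\ by \eqref{eq:two}. Lemma~\ref{lem:cov} and \eqref{eq:time} give
\begin{equation}\label{eq:rate}
t\le\int_{e(t)}^ah(v)^2\dd v=\cT(R(e(t))),\qquad\text{and hence}\qquad z_t\le R(e(t)).
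\end{equation}
Since $y_t\in K$, Proposition~\ref{prop:model} yields $e(t)=\fs(R(e(t)))\le\fs(z_t)$.

$(iii)$: Let $t_*$ be the first zero of $e$, or $t_*\coloneqq T$ if there is none. Then $t_*>0$, and the curve is constant on $[t_*,T)$. By $(ii)$ it has length at most $r_*$ on $[0,t_*)$, so $y_T$ exists and equals $y_{t_*}$. By lower semicontinuity, $R(e(t))\le R(f(y_{t_*}))$ for $t<t_*$. Thus \eqref{eq:length} extends to $t=t_*$, and then to all $s\le t\le T$.

If $f(y_t)>0$, then $y_t\in K$, and Lemma~\ref{lem:eb} shows that $\sfd(y_t,x_0)\le R(f(y_t))<r_*$. By continuity the whole curve lies in $\overline{B_{r_*}(x_0)}$. If $T=\infty$, then $f(y_\infty)=0$ by $(i)$ and lower semicontinuity.

$(iv)$: By $(iii)$ we have $\sfd(y_t,y_T)\le r_*-R(e(t))$. Moreover $R(e(t))\ge z_t$, by \eqref{eq:rate} if $e(t)>0$, and because $R(0)=r_*$ otherwise.
\end{proof}

\section{Comments on the assumption}\label{sec:comments}

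\begin{remark}[Comparison with \cite{DMP}]\label{rmk:A}
Assume \eqref{eq:P}, so that $\sigma(\rho,u)\ge\psi(\rho)/\theta'(u)$. Since $\fs$ is a subsolution, Lemma~\ref{lem:cov} gives
\[
\int_0^\rho\psi(\xi)\dd\xi\le\theta(a)-\theta(\fs(\rho))\qquad\text{whenever }\fs(\rho)>0 .
\]
Hence $\fs(r)=0$, so $(B)$ holds with $r_*\le r$.

Under \eqref{eq:A} we take $\psi=\mathbf 1_{[0,r)}$. The same inequality shows that $R(u)\le\theta(a)-\theta(u)<r$ for $u>0$. Therefore $h\le\theta'$, and
\begin{equation}\label{eq:Rtheta}
R(u)-R(v)\le\theta(v)-\theta(u),\qquad0\le u\le v\le a .
\end{equation}
Thus \eqref{eq:length} and \eqref{eq:rate} imply \eqref{eq:DMP}, and we recover \cite[Thms.~1.4 and 5.3]{DMP}.
\end{remark}

The next example shows that $(B)$ can be checked without computing $\sigma$ or $\fs$.

\begin{example}[An exact basin of attraction]\label{ex:saddle}
On $X=\R^n\times\R^n$ let $f(v,w)\coloneqq(1-\langle v,w\rangle)^2$. Take $x_0=(v_0,w_0)$ with $f(x_0)>0$, and put $m\coloneqq|x_0|$. We claim that
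\[
(B)\text{ holds}\quad\Longleftrightarrow\quad v_0+w_0\ne0\quad\Longleftrightarrow\quad\text{the flow from $x_0$ converges to a zero of }f .
\]
The flow exists for all times, since $|y_t-x_0|^2\le at$. The subspace $\{v+w=0\}$ is invariant, and $f\ge1$ on it. By Theorem~\ref{thm:flow}, it remains to prove $(B)$ when $v_0+w_0\ne0$.

For $x=(v,w)$ we have $|\nabla f(x)|=2\sqrt{f(x)}\,|x|$ and $|x|^2\ge2|\langle v,w\rangle|\ge2|1-\sqrt{f(x)}|$. Hence
\[
\sigma(\rho,u)\ge2\sqrt u\,\max\Big\{m-\rho,\ \sqrt{2|1-\sqrt u|}\Big\}.
\]
Lemma~\ref{lem:R}$(i)$ gives $r_*\le\int_{\sqrt b}^{\sqrt a}(2|1-s|)^{-1/2}\dd s<\infty$. Suppose that $b>0$. By Lemma~\ref{lem:R}$(iii)$, we must have $b=1$ and $r_*\ge m$. But evaluating the integral then gives
\[
r_*^2\le2(\sqrt a-1)=\max\big\{-2\langle v_0,w_0\rangle,\ 2\langle v_0,w_0\rangle-4\big\}\le m^2-\min\big\{|v_0+w_0|^2,4\big\}<m^2 .
\]
So $b=0$, and $(B)$ holds. By Theorem~\ref{thm:prox}, all proximal point sequences from $x_0$ with $\sum_k\tau_k=\infty$ converge to a zero as well, however large the steps.

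Now let $\langle v_0,w_0\rangle\le0$ and $m^2<\frac12$. The origin is a critical point with $f(0)=1\le a$. If \eqref{eq:P} held, we would have $\psi(m)=0$, so it would hold with $r=m$. There would then be a zero $x$ of $f$ with $|x|\le2m<\sqrt2$, whereas all zeros satisfy $|x|^2\ge2$. Thus \eqref{eq:P} and \eqref{eq:A} fail for every choice of $\theta$, $\psi$ and $r$.
\end{example}

We turn to optimality. The proof uses Theorem~\ref{thm:prox}, which is established independently in \S\ref{sec:prox}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Proposition~\ref{prop:model}, the model triple obeys $\sigma$, and hence every slope bound obeyed by $(X,f,x_0)$. The claim on $(z_t)$ is part of Lemma~\ref{lem:z}, and the claim on $(\zeta_k)$ holds by definition.

Theorems~\ref{thm:flow} and \ref{thm:prox} show that $(a)$ implies $(b)$ and $(c)$. Conversely, if a triple obeys $\Phi$ and violates $(B)$, then its model obeys $\Phi$ and has no zero. So $(z_t)$ contradicts $(b)$, and $(\zeta_k)$ contradicts $(c)$.

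Let $\Phi$ be finite and continuous. A solution $g\colon[0,\infty)\to(0,a]$ of the problem in $(d)$ defines a triple $([0,\infty),g,0)$ obeying $\Phi$. This triple has infinite proximal point sequences and no zero, so $(c)$ implies $(d)$. If $(a)$ fails, some model $\fs$ is positive everywhere and satisfies $(\fs)'\le-\Phi(\cdot,\fs)$ a.e. Then $(d)$ fails by Lemma~\ref{lem:ode}.
\end{proof}

If $\Phi$ is not monotone in the distance, moving straight away from $x_0$ need not be the worst behaviour. For gradient flows, the test $(d)$ must then be applied to every possible radial motion. We do not claim a discrete counterpart of this result.

\begin{proposition}[Bounds without monotonicity]\label{prop:nonmon}
Let $\Phi\colon[0,\infty)\times(0,a]\to[0,\infty)$ be continuous with $\Phi(0,a)>0$. Statement $(b)$ of Theorem~\ref{thm:opt} fails for the triples satisfying \eqref{eq:obey} if and only if there exist
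\begin{itemize}
\item a $1$-Lipschitz function $p$ on $[0,\infty)$ with $p(0)=0$ and $\inf_{[\eps,\infty)}p>0$ for all $\eps>0$, and
\item a solution $g\colon[0,\infty)\to(0,a]$ of $g'=-\Phi(p,g)$ with $g(0)=a$.
\end{itemize}
\end{proposition}

If $\Phi(0,a)=0$, then $(b)$ already fails on a one-point space.

\begin{proof}
Given $p$ and $g$, equip $[0,\infty)$ with
\[
\sfd(\xi,\xi')\coloneqq\min\{|\xi-\xi'|,\ p(\xi)+p(\xi')\}.
\]
This is a metric, since $p$ is $1$-Lipschitz and positive on $(0,\infty)$. It satisfies $\sfd(0,\xi)=p(\xi)\le\xi$, induces the usual topology, and agrees with the usual metric near each $\xi>0$. It is complete: along a Cauchy sequence either $p\to0$, and the sequence tends to $0$, or $p$ has a positive limit, and the sequence is Cauchy in the usual sense. The functional $g$ satisfies \eqref{eq:obey} with $x_0=0$. The problem $\dot y=-g'(y)$, $y_0=0$, has a solution by Peano's theorem. This solution is positive for $t>0$, and it is global because $\int\dot y^2\le a$. It is a curve of maximal slope, and $g$ has no zero, so $(b)$ fails.

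Conversely, let $(y_t)_{t\ge0}$ violate $(b)$, and define $e$ and $\ell$ as in \S\ref{sec:flow}. Then $e>0$ everywhere, and $L\coloneqq\ell(\infty)$ is positive because $\slo f(x_0)>0$. For $\xi<L$ put
\[
t(\xi)\coloneqq\max\{t:\ell(t)\le\xi\},\qquad p(\xi)\coloneqq\sfd(y_{t(\xi)},x_0),\qquad g_0(\xi)\coloneqq e(t(\xi)).
\]
Then $p$ is $1$-Lipschitz with $p(0)=0$, and $g_0$ is non-increasing and right-continuous. For $0<\eps<L$, Lemma~\ref{lem:ede} gives $g_0(\eps)<a$, so that $p\ge\sfd(x_0,\{f\le g_0(\eps)\})>0$ on $[\eps,L)$. We have $t(\ell(s))=s$ whenever $\ell'(s)>0$. Hence $-e'\ge\Phi(p(\ell),g_0(\ell))\,\ell'$ a.e., and
\[
g_0(\xi)-g_0(\xi')\ge\int_\xi^{\xi'}\Phi(p,g_0),\qquad\xi<\xi'<L .
\]
If $L<\infty$, the curve converges to a point that is not a zero, so $e(\infty)>0$. Since $\int_0^\infty\slo f(y_t)^2\dd t\le a$, we get $\Phi(p(L-),e(\infty))=0$. In this case we extend $p$ and $g_0$ to $[L,\infty)$ by the constants $p(L-)$ and $e(\infty)$. In both cases $g_0'\le-\Phi(p,g_0)$ a.e.\ on $[0,\infty)$, and Lemma~\ref{lem:ode} provides $g$.
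\end{proof}

\section{Convergence of proximal point sequences}\label{sec:prox}

As in \cite{BDLM,DMP}, the length of a step is controlled by the error bound at its initial point. To obtain the exact rate, we use the error bound a second time, at its end point.

\begin{lemma}[One step]\label{lem:step}
Let $x\in K$, and let $y$ minimise $f+\frac1{2\tau}\sfd(x,\cdot)^2$. Put $v\coloneqq f(x)$, $w\coloneqq f(y)$ and $\delta\coloneqq\sfd(x,y)$. If $w>b$, or if $(B)$ holds, then
\begin{equation}\label{eq:step1}
\delta\le R(w)-R(v).
\end{equation}
If $w>b$, then $y\in K$ and
\begin{equation}\label{eq:step2}
2\tau(w-u)\le\big(\delta+R(u)-R(w)\big)^2-\delta^2\qquad\text{for all }u\in(b,w).
\end{equation}
\end{lemma}

\begin{proof}
Minimality gives $w\le v$ and $\delta=\sfd(x,\{f\le w\})$. For $w>b$, \eqref{eq:step1} is trivial if $w=v$, and otherwise it follows from Lemma~\ref{lem:eb}. If $(B)$ holds and $w=0$, we compare $y$ with the points of $\{f\le u\}$, where $0<u<v$. Lemma~\ref{lem:eb} gives $\delta^2\le2\tau u+(R(u)-R(v))^2$, and \eqref{eq:step1} follows as $u\downarrow0$.

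Let $w>b$. Then $\sfd(y,x_0)\le R(v)+\delta\le R(w)$, so $y\in K$. By minimality and Lemma~\ref{lem:eb} at $y$,
\[
2\tau w+\delta^2\le2\tau u+\sfd(x,\{f\le u\})^2\le2\tau u+\big(\delta+R(u)-R(w)\big)^2 .\qedhere
\]
\end{proof}

By induction, every term of a sequence \eqref{eq:prox} with $f(y_k)>b$ lies in $K$. We state the comparison in a form that covers both Theorem~\ref{thm:prox} and Corollary~\ref{cor:rates}.

\begin{lemma}[Discrete comparison]\label{lem:comp}
Let $Q\colon[b,a]\to[0,\infty]$ be continuous, and finite on $(b,a]$. Assume that $Q(a)=0$ and
\[
Q(u)-Q(v)\ge R(u)-R(v)\qquad\text{for }b<u\le v\le a .
\]
Put $g(\rho)\coloneqq\min\{u\in[b,a]:Q(u)\le\rho\}$, and define $(\zeta_k)$ by \eqref{eq:zeta} with $g$ in place of $\fs$. Then every sequence \eqref{eq:prox} satisfies $f(y_k)\le g(\zeta_k)$ for all $k$, and $\zeta_k\le Q(f(y_k))$ whenever $f(y_k)>b$.
\end{lemma}

\begin{proof}
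The function $g$ is non-increasing, bounded and lower semicontinuous, so $(\zeta_k)$ is well defined. For $x\in K$, Lemma~\ref{lem:eb} shows that $Q>Q(f(x))$ on $[b,f(x))$, and thus $g(Q(f(x)))=f(x)$. As $g\ge b$, the first assertion follows from the second. We prove the second by induction, the case $k=0$ being clear.

Let $w\coloneqq f(y_{k+1})>b$ and $q\coloneqq Q(w)$, so that $g(q)=w$. By \eqref{eq:step1} and the induction hypothesis,
\[
\delta\coloneqq\sfd(y_k,y_{k+1})\le q-Q(f(y_k))\le q-\zeta_k .
\]
We claim that, for every $q'>q$,
\begin{equation}\label{eq:claim}
2\tau_k\big(g(q)-g(q')\big)\le(q'-\zeta_k)^2-(q-\zeta_k)^2 .
\end{equation}
This is clear if $g(q')=w$. Otherwise let $g(q')<u<w$. Then $Q(u)\le q'$, and so
\[
\beta\coloneqq R(u)-R(w)\le q'-q .
\]
The expression $(\delta+\beta)^2-\delta^2$ is non-decreasing in both $\delta\ge0$ and $\beta\ge0$. By \eqref{eq:step2}, the right-hand side of \eqref{eq:claim} is therefore at least $2\tau_k(w-u)$. Letting $u\downarrow g(q')$ proves the claim.

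By \eqref{eq:claim}, no point to the right of $q$ does better than $q$ in the problem defining $\zeta_{k+1}$. Its smallest minimiser thus satisfies $\zeta_{k+1}\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
$(i)$: The inequality is Lemma~\ref{lem:comp} with $Q=R$. Since $\fs$ is non-increasing, and constant on $[r_*,\infty)$, we have $\zeta_k\le\zeta_{k+1}\le r_*$. Comparing $\zeta_{k+1}$ with nearby points to its right and using \eqref{eq:dini}, we find
\begin{equation}\label{eq:zstep}
\tau_k\le(\zeta_{k+1}-\zeta_k)\,h(\fs(\zeta_{k+1}))\qquad\text{whenever }\zeta_{k+1}<r_* .
\end{equation}
If $\fs(\zeta_k)>u>b$ for all $k$, then $\zeta_k<R(u)$ for all $k$, and \eqref{eq:zstep} gives $\sum_k\tau_k\le R(u)\sup_{[u,a]}h<\infty$. This proves the second assertion.

$(ii)$: If $f(y_k)>b$, apply \eqref{eq:step1}. In the remaining case $(B)$ holds and $f(y_k)=0$, so that $y_{k+1}=y_k$.

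$(iii)$: By $(ii)$, the sum is at most $r_*-R(f(y_k))$. We have $R(f(y_k))\ge\zeta_k$, by Lemma~\ref{lem:comp} if $f(y_k)>0$, and because $R(0)=r_*$ otherwise. The limit exists by completeness. If $\sum_k\tau_k=\infty$, it is a zero by $(i)$ and lower semicontinuity.
\end{proof}

Under $(B)$, an infinite sequence exists provided that the problem in \eqref{eq:prox} is solvable whenever $y_k\in K$. Under \eqref{eq:A} we have $K\subset B_r(x_0)\cap\{f\le a\}$, so the existence statement of \cite[Thm.~1.6]{DMP} is recovered as well.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Remark~\ref{rmk:A}, Condition $(B)$ holds, and Lemma~\ref{lem:comp} applies with
\[
Q(u)=\theta(a)-\theta(u),\qquad g(\rho)=\theta^{-1}\big((\theta(a)-\rho)_+\big).
\]
For this $g$, the minimisers in \eqref{eq:zeta} lie in $[\zeta_k,\theta(a)]$, and the substitution $\rho=Q(u)$ shows that $g(\zeta_k)=u_k$. Hence $f(y_k)\le u_k$. Theorem~\ref{thm:prox} and \eqref{eq:Rtheta} give convergence to a zero, with $\sfd(y_k,y_\infty)\le\theta(f(y_k))\le\theta(u_k)$.

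The triple $([0,\infty),g,0)$ itself satisfies \eqref{eq:A}. Its proximal point sequence $\zeta_k=\theta(a)-\theta(u_k)$ therefore converges to $\theta(a)$, and it attains both bounds.

For $\theta(u)=\frac c\gamma u^\gamma$ with $\gamma<1$, the problem defining $u_{k+1}$ is strictly convex in the variable $\theta(u)$ and has an interior minimiser. Its first-order condition is \eqref{eq:power}.
\end{proof}

Under \eqref{eq:A}, curves of maximal slope in the sense of \cite{DMP} need not exist for all times, even on $\R$ \cite[Ex.~5.1]{DMP}. Since the discrete comparison loses nothing, it passes to the limits of the scheme (generalised minimising movements). These exist under compactness alone.

\begin{theorem}[Limits of the scheme]\label{thm:gmm}
Assume $(B)$. Let $(y^n_k)_{k\ge0}$ satisfy \eqref{eq:prox} with constant step-size $\tau^{(n)}$, where $\tau^{(n)}\to0$, and put $k_n(t)\coloneqq\lceil t/\tau^{(n)}\rceil$. Suppose that $y_t\coloneqq\lim_ny^n_{k_n(t)}$ exists for all $t\ge0$. Then $y_t$ converges to a zero $y_\infty$ of $f$, and
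\[
f(y_t)\le\fs(z_t),\qquad\sfd(y_t,y_\infty)\le r_*-z_t\qquad\text{for all }t\ge0 .
\]
Such a curve exists whenever the closed bounded subsets of $\{f\le a\}$ are compact.
\end{theorem}

\begin{proof}
Summing the energy decrements and using the Cauchy--Schwarz inequality, we get
\[
\sfd(y^n_j,y^n_k)^2\le2a\,\tau^{(n)}|k-j|.
\]
Thus $(y_t)$ is continuous. Under the compactness assumption the sequences exist, and the Arzel\`a--Ascoli argument yields a convergent subsequence.

Let $(\zeta^n_k)$ be the corresponding model sequences. We claim that $\liminf_n\zeta^n_{k_n(t)}\ge z_t$. If not, then $\zeta^n_{k_n(t)}\le\rho<z_t$ along a subsequence, for some $\rho$. By \eqref{eq:zstep},
\[
t\le\sum_{j<k_n(t)}(\zeta^n_{j+1}-\zeta^n_j)\,h(\fs(\zeta^n_{j+1})).
\]
These are Riemann sums with mesh at most $(2a\tau^{(n)})^{1/2}$. On $[0,\rho]$ the function $h(\fs)=1/\sigma(\cdot,\fs)$ is bounded, and it is upper semicontinuous except at the countably many jumps of $\fs$. The reverse Fatou lemma gives $t\le\cT(\rho)$. This contradicts $\cT(\rho)<\cT(z_t)\le t$, and the claim follows.

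By the claim and Theorem~\ref{thm:prox}$(iii)$, we have $\sfd(y_t,y_{t'})\le r_*-z_t$ for $t'\ge t$. This gives the limit $y_\infty$ and the distance bound.

If $t<\cT(r_*)$ and $t'>t$, then $z_{t'}>z_t$. The claim, Theorem~\ref{thm:prox}$(i)$ and lower semicontinuity give $f(y_{t'})\le\fs(z_t)$, and we let $t'\downarrow t$. If $t\ge\cT(r_*)$, then $\sfd(y^n_{k_n(t)},y^n_\infty)\to0$. So $y_t$ is a limit of zeros of $f$, and $f(y_t)=0$. This proves the energy bound, and $f(y_\infty)=0$ follows.
\end{proof}

\appendix
\section{Two lemmas on monotone functions}

Both facts are standard. We include proofs because our functions may jump.

\begin{lemma}\label{lem:cov}
If $e\colon[s,t]\to\R$ is non-increasing and $k\ge0$ is Borel, then
\[
\int_s^tk(e(t'))\,|e'(t')|\dd t'\le\int_{e(t)}^{e(s)}k(u)\dd u .
\]
\end{lemma}

\begin{proof}
The preimage under $e$ of an interval $I$ is an interval, and the integral of $|e'|$ over it is at most the length of $I$. The image under $e$ of the measure with density $|e'|$ is therefore dominated by Lebesgue measure. It is concentrated on $[e(t),e(s)]$.
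\end{proof}

\begin{lemma}\label{lem:ode}
Let $\Psi\colon[0,\infty)\times(0,a]\to[0,\infty)$ be continuous. Let $g_0\colon[0,\infty)\to(0,a]$ be non-increasing and right-continuous, with $g_0'\le-\Psi(\cdot,g_0)$ a.e. Then the problem $g'=-\Psi(\cdot,g)$, $g(0)=a$, has a solution on $[0,\infty)$ with $g\ge g_0$.
\end{lemma}

\begin{proof}
The function $F(\rho,u)\coloneqq-\Psi(\rho,\min\{a,\max\{u,g_0(\rho)\}\})$ is measurable in $\rho$, continuous in $u\in\R$, and bounded for bounded $\rho$. By Carath\'eodory's existence theorem, the problem $g'=F(\cdot,g)$, $g(0)=a$, has a locally absolutely continuous solution on $[0,\infty)$. Clearly $g\le a$.

Suppose that $g(\rho_1)<g_0(\rho_1)$. Since $g_0$ is lower semicontinuous, there is a largest $\rho_0<\rho_1$ with $g(\rho_0)\ge g_0(\rho_0)$. On $(\rho_0,\rho_1)$ we have $g'=-\Psi(\cdot,g_0)\ge g_0'$ a.e. Hence
\[
g(\rho_1)-g(\rho_0)\ge\int_{\rho_0}^{\rho_1}g_0'\ge g_0(\rho_1)-g_0(\rho_0),
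\]
a contradiction. Thus $g\ge g_0$, and $g$ solves the original equation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.}, 362:3319--3363, 2010.

\bibitem{BNPS} J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.}, 165:471--507, 2017.

\bibitem{Cha} S.~Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{Proc. 35th Conference on Learning Theory}, pages 2984--3014, 2022.

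\bibitem{CK} D.~Cortild and L.~Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality. arXiv:2612.26582.

\bibitem{CM} J.-N. Corvellec and V.~V. Motreanu. Nonlinear error bounds for lower semicontinuous functions on metric spaces. \emph{Math. Program.}, 114:291--319, 2008.

\bibitem{DMP} L.~Dello Schiavo, J.~Maas, and F.~Pedrotti. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239. Numbering refers to the version of April 2023.

\bibitem{Eke} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{HM} D.~Hauer and J.~M. Maz\'on. Kurdyka--{\L}ojasiewicz--Simon inequality for gradient flows in metric spaces. \emph{Trans. Amer. Math. Soc.}, 372:4917--4976, 2019.

\bibitem{Iof} A.~D. Ioffe. Metric regularity and subdifferential calculus. \emph{Russian Math. Surveys}, 55:501--558, 2000.

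\bibitem{LT} A.~S. Lewis and T.~Tian. The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208.

\bibitem{Luq} F.~J. Luque. Asymptotic convergence analysis of the proximal point algorithm. \emph{SIAM J. Control Optim.}, 22:277--293, 1984.

\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? In \emph{Proc. 36th International Conference on Machine Learning}, PMLR 97, 2019.

\bibitem{SMD} K.~Scaman, C.~Malherbe, and L.~Dos Santos. Convergence rates of non-convex stochastic gradient descent under a generic {\L}ojasiewicz condition and local smoothness. In \emph{Proc. 39th International Conference on Machine Learning}, PMLR 162, pages 19310--19327, 2022.

\end{thebibliography}

\end{document}
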